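\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{tdef}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Prob}{\mathcal{M}_1(\mathcal{U})}
\newcommand{\Gb}{\overline{G}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Insensitivity of the Mean-Field Fixed-Point of Power-of-$d$ Loss Systems With Bounded Continuous Hazard Rate}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider identical loss servers fed by a Poisson stream under power-of-$d$ routing, with service times that have a finite mean and a bounded continuous hazard rate. Vasantam, Mukhopadhyay and Mazumdar showed that the mean-field equations (MFE) of this system have exactly one fixed-point, and that its occupancy distribution depends on the service times only through their mean. Their argument calls on the stationary theory of the state-dependent Erlang system and on an earlier analysis of the exponential case. We give a self-contained proof, under the same assumptions, that calls on neither. One choice of test function turns the stationary MFE into the invariance equation of an explicit kernel. A comparison of masses, an integration by parts and the intermediate value theorem then finish the proof. The same decomposition of the generator gives short proofs of the well-posedness of the MFE and of the mean-field limit, with no tightness argument. Global stability of the fixed-point is not addressed.
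\end{abstract}

\noindent{\bf Keywords:} Erlang loss models, power-of-$d$, mean-field, fixed-point, insensitivity.

\noindent AMS Classification: Primary 60K35; Secondary 60K25.

\section{Introduction}

A dispatcher receives jobs at rate $N\lambda$ and shares them among $N$ servers, each of which can hold $C$ jobs. Under power-of-$d$ routing it inspects $d$ random servers and offers the job to the least occupied of them. The job is lost if that server is full. The inspection couples the servers, and the system is therefore usually studied through its limit as $N\to\infty$.

For exponential service times with mean $1/\mu$, the limiting fractions $r_n$ of servers with at least $n$ jobs obey
\[
\dot r_n=\lambda(r_{n-1}^d-r_n^d)-n\mu(r_n-r_{n+1}),\qquad 1\le n\le C,
\]
with $r_0=1$ and $r_{C+1}=0$. A probability vector $(p_0,\ldots,p_C)$ is thus a fixed-point of the exponential mean-field when its tails $r_n=p_n+\cdots+p_C$ satisfy
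\begin{equation}
\label{eq:exp}
\lambda(r_n^d-r_{n+1}^d)=(n+1)\mu\,(r_{n+1}-r_{n+2}),\qquad 0\le n<C.
\end{equation}

For other service time distributions the state of a server must include the ages of its jobs, and the mean-field equations (MFE) become measure-valued. The main result of Vasantam, Mukhopadhyay and Mazumdar \cite[Theorem~5.3]{VMM} concerns service times with finite mean and bounded continuous hazard rate. It states that the MFE have a single fixed-point, that this fixed-point has product form, and that its occupancy distribution is the solution of \eqref{eq:exp}. The purpose of this paper is to prove that theorem from first principles.

\subsection{Related Literature}

Power-of-$d$ routing for queues originates in \cite{VDK,Mit}. The exponential loss model was analyzed by Xie, Dong, Lu and Srikant \cite{Xie} and by Mukhopadhyay, Mazumdar and Guillemin \cite{MMG}. A recent comparison with retrial policies is in \cite{CJPB}. For FCFS queues with general service times, the mean-field limit was obtained in \cite{AghR} and its invariant states were studied in \cite{AgaR}. Propagation of chaos for related models is proved in \cite{GM,FJL}.

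The closest work is \cite{VMM}. A journal version appeared as \cite{VMM2}; our numbering and comparisons refer to the arXiv text. The proof there freezes the arrival rates at a fixed-point and views the result as one server with state-dependent arrivals, a viewpoint also found in \cite{BLP}. It then rests on three ingredients:
\begin{enumerate}
\item differential equations for the distribution functions of the ages, derived from the time-dependent MFE under absolute continuity;
\item Brumelle's theorem \cite{Bru}, which extends that of Sevastyanov \cite{Sev} and gives the existence, uniqueness and form of the stationary distribution of the single server process;
\item the existence and uniqueness of the solution of \eqref{eq:exp}, quoted from \cite{MMG}.
\end{enumerate}
To apply the second ingredient one must also know that a time-independent solution of the forward equations is a stationary distribution of the process. In general this is the content of Echeverr\'{\i}a's theorem \cite[Theorem~4.9.17]{EK}. The most direct treatment of the single server that we know is Zachary's \cite[Theorem~1]{Zac}. It shows that the product form is stationary, but it does not exclude other solutions of the equations, which is what is needed here.

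\subsection{Contributions and Organization of the paper}

We keep from \cite{VMM} the assumptions and the idea of freezing the rates, and we quote none of the results above. The main simplification is the identity \eqref{eq:key}. It converts the stationary equation directly into $\nu K=\nu$ for an explicit Markov kernel $K$, and uniqueness then follows by induction on the number of jobs. The proof of the main theorem involves no stochastic process, ergodic theorem or topological fixed-point theorem, and no time-dependent solution. It assumes no density, so uniqueness holds among all probability measures.

The individual devices are not new. Uniformization goes back to \cite{Jen}, and discrete kernels are used to study the invariant laws of piecewise-deterministic processes in \cite{Cos,BLMZ}. The invariance of the positive part of an invariant signed measure is a textbook argument \cite{DMPS}. The cancellation in Lemma~\ref{lem:product} is the version for ages of the flux balance in \cite{Zac}, where the insight is attributed to Pechinkin. Backward induction from level $C$, used in Lemma~\ref{lem:shoot}, is to our recollection also how uniqueness is argued in \cite{Xie}. We apply it to a summed form of \eqref{eq:exp}, which yields existence at the same time. Our proof of the mean-field limit follows the martingale and Gronwall scheme of Kurtz \cite{Kur}.

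Section~\ref{sec:model} describes the system and Section~\ref{sec:math} fixes the notation. Section~\ref{sec:MFE} contains the MFE and the statements of the results. Sections~\ref{sec:wellposed} and~\ref{sec:limit} reprove the two supporting theorems of \cite{VMM}, on well-posedness and on the mean-field limit. The main theorem is proved in Section~\ref{sec:insens}, \emph{which does not use Sections~\ref{sec:wellposed} and~\ref{sec:limit} and can be read directly after Section~\ref{sec:MFE}}. Section~\ref{sec:concl} concludes.

\section{System model and the routing policy}
\label{sec:model}

Fix $\lambda>0$ and integers $C,d\ge1$. There are $N$ servers, and jobs arrive as a Poisson process of rate $N\lambda$. A server processes up to $C$ jobs in parallel, each at unit speed. Its occupancy is the number of jobs it holds.

\begin{tdef}[Power-of-$d$ routing]
At each arrival, $d$ servers are sampled independently and uniformly. The job is offered to a sampled server of least occupancy, with ties resolved uniformly at random. It is lost if that occupancy equals $C$.
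\end{tdef}

Service times are independent, with distribution function $G$ and density $g$. We write $\Gb=1-G$. The following hypothesis is that of \cite{VMM} and is in force throughout.

\begin{assmp}
\label{ass}
The mean $1/\mu=\int_0^\infty\Gb(x)\,dx$ is finite, and the hazard rate $\beta=g/\Gb$ is defined, bounded and continuous on $[0,\infty)$.
\end{assmp}

The age of a job is the time it has spent in service. Every job, including those present at time $0$, leaves at rate $\beta(x)$ when its age is $x$. We have $\Gb(0)=1$ and $\Gb'=-\beta\Gb$. Since $\int_x^\infty\beta\Gb=\Gb(x)>0$,
\begin{equation}
\label{eq:halfline}
\beta\text{ does not vanish identically on any half-line }[x,\infty).
\end{equation}

\section{Mathematical framework}
\label{sec:math}

\subsection{Notation and terminology}

The state of a server with $n$ jobs is its vector of ages $x=(x_1,\ldots,x_n)\in\cU_n=[0,\infty)^n$. The set $\cU_0$ consists of one point, the empty state, and $\cU$ is the disjoint union of $\cU_0,\ldots,\cU_C$. We obtain $x^{-j}$ from $x$ by deleting the $j$th entry, and $x^{+j}$ by inserting a zero so that it becomes the $j$th entry. The indicator of $\cU_n$ is $I_n$, and $\chi_n=I_n+\cdots+I_C$.

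The space of bounded continuous functions on $\cU$, with the supremum norm, is $\Cb$. The subspace $\Cb^1$ consists of those with bounded continuous first partial derivatives on each $\cU_n$. A finite measure is determined by its integrals over $\Cb^1$. For $x\in\cU_n$ and $t\ge 0$ put
\[
\phi'(x)=\sum_{j=1}^n\frac{\partial\phi}{\partial x_j}(x),\qquad
\tau_t\phi(x)=\phi(x_1+t,\ldots,x_n+t).
\]
On $\cU_0$ this means $\phi'=0$ and $\tau_t\phi=\phi$.

The space $\Prob$ of probability measures carries the weak topology. For a finite signed measure $m$ we write $\ip{m}{\phi}=\int\phi\,dm$ and $\norm{m}=\sup\{|\ip{m}{\phi}|:\phi\in\Cb,\ \norm{\phi}\le1\}$. A Markov kernel $K$ acts on measures by $\ip{mK}{\phi}=\ip{m}{K\phi}$.

\subsection{The operators of a single server}

A \emph{rate vector} is an $\alpha=(\alpha_0,\ldots,\alpha_{C-1})\in[0,\lambda d]^C$. For $x\in\cU_n$ define
\[
B_\alpha\phi(x)=\sum_{j=1}^n\beta(x_j)\big(\phi(x^{-j})-\phi(x)\big)
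+\frac{\alpha_n}{n+1}\sum_{j=1}^{n+1}\big(\phi(x^{+j})-\phi(x)\big),
\]
where the last term is omitted if $n=C$. The two terms describe departures and arrivals. As in \cite{VMM}, a new job takes a uniformly chosen position in the vector. Set
\[
\kappa=2(C\norm{\beta}+\lambda d),\qquad J_\alpha\phi=\phi+\kappa^{-1}B_\alpha\phi .
\]
The jump rates in $B_\alpha$ add up to at most $\kappa/2$. Hence $J_\alpha$ is a Markov kernel, it maps $\Cb$ into itself, and
\begin{equation}
\label{eq:lazy}
J_\alpha\phi\ge\tfrac12\phi\qquad\text{whenever }\phi\ge0 .
\end{equation}
Including the growth of the ages gives the operator
\begin{equation}
\label{eq:L}
L_\alpha\phi=\phi'+B_\alpha\phi=\phi'-\kappa\phi+\kappa J_\alpha\phi,\qquad\phi\in\Cb^1 .
\end{equation}

\section{Mean-field model}
\label{sec:MFE}

For $\nu\in\Prob$ let $R_n(\nu)=\ip{\nu}{\chi_n}$, and define the rate vector $\Lambda(\nu)$ by
\begin{equation}
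\label{eq:Lambda}
\Lambda_n(\nu)=\lambda\sum_{i=0}^{d-1}R_n(\nu)^iR_{n+1}(\nu)^{d-1-i},\qquad 0\le n<C.
\end{equation}
It satisfies
\begin{equation}
\label{eq:flux}
\Lambda_n(\nu)\,\nu(\cU_n)=\lambda\big(R_n(\nu)^d-R_{n+1}(\nu)^d\big).
\end{equation}
We write $B_\nu,J_\nu,L_\nu$ for the operators with $\alpha=\Lambda(\nu)$.

Let $X_i(t)$ be the state of server $i$, and let $\eta^N_t=\frac1N\sum_{i=1}^N\delta_{X_i(t)}$. When $\eta_t^N=\nu$, the least sampled occupancy equals $n$ with probability $R_n(\nu)^d-R_{n+1}(\nu)^d$, and the $N\nu(\cU_n)$ servers of that occupancy are equally likely to be offered the job. By \eqref{eq:flux}, a server with $n<C$ jobs therefore receives jobs at rate $\Lambda_n(\eta^N_t)$.

\begin{tdef}[Mean-field model solution]
\label{def:MFE}
A solution of the MFE is a continuous path $(\nu_t)_{t\ge0}$ in $\Prob$ such that
\begin{equation}
\label{eq:MFE}
\ip{\nu_t}{\phi}=\ip{\nu_0}{\phi}+\int_0^t\ip{\nu_s}{L_{\nu_s}\phi}\,ds,\qquad\phi\in\Cb^1,\ t\ge0 .
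\end{equation}
A \emph{fixed-point} is a constant solution, that is, a $\nu\in\Prob$ with $\ip{\nu}{L_\nu\phi}=0$ for all $\phi\in\Cb^1$.
\end{tdef}

This is Definition~5.1 of \cite{VMM}. The minus sign printed there before the jump terms is a misprint; Lemmas~5.1 and~5.2 of that paper have the sign used here. The next two theorems are Theorems~5.1 and~5.2 of \cite{VMM}, the first with $2\lambda d(d-1)$ in place of the larger constant $2C\norm{\beta}+8d^2\lambda$.

\begin{thm}
\label{thm:wellposed}
Under Assumption~\ref{ass}, the MFE have exactly one solution from each $\nu_0\in\Prob$. Any two solutions satisfy
\[
\norm{\nu_t-\tilde\nu_t}\le e^{2\lambda d(d-1)t}\norm{\nu_0-\tilde\nu_0}.
\]
\end{thm}

\noindent\textit{Mean-field limit:}

\begin{thm}
\label{thm:limit}
Let Assumption~\ref{ass} hold, and let $\eta_0^N$ converge in distribution to a random element $\Theta$ of $\Prob$. Then $(\eta^N_t)_{t\ge0}$ converges in distribution, in the Skorokhod space $\mathcal{D}_{\Prob}([0,\infty))$, to the solution of the MFE started from $\Theta$.
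\end{thm}

\noindent\textit{Insensitivity:}

\medskip
Let $\sigma_n$ be the probability measure on $\cU_n$ with density $\prod_{j=1}^n\mu\Gb(x_j)$, and let $\sigma_0$ be the unit mass on $\cU_0$. The main theorem is the following.

\begin{thm}
\label{thm:main}
Let Assumption~\ref{ass} hold. Exactly one probability vector $\pi^{(exp)}$ on $\{0,\ldots,C\}$ satisfies \eqref{eq:exp}, and the MFE have exactly one fixed-point in $\Prob$, namely $\pi=\sum_{n=0}^C\pi^{(exp)}(n)\,\sigma_n$. Thus
\[
\pi\big(\{x\in\cU_n:x_1\le y_1,\ldots,x_n\le y_n\}\big)=\pi^{(exp)}(n)\,\mu^n\prod_{j=1}^n\int_0^{y_j}\Gb(u)\,du ,
\]
and $\pi(\cU_n)=\pi^{(exp)}(n)$ depends on $G$ only through its mean.
\end{thm}

Theorem~5.3 of \cite{VMM} is this statement for absolutely continuous measures, phrased through their distribution functions. Remark~\ref{rem:pde} gives the translation.

\section{Existence and uniqueness of mean-field model solution}
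\label{sec:wellposed}

Put $c=2\lambda d(d-1)$. The sum in \eqref{eq:Lambda} has $d$ monomials of degree $d-1$ in variables from $[0,1]$. Consequently, for $\nu,\tilde\nu\in\Prob$ and $\phi\in\Cb$ with $\norm{\phi}\le1$,
\begin{equation}
\label{eq:lipB}
\norm{B_{\tilde\nu}\phi-B_\nu\phi}\le c\max_{1\le k\le C}|\ip{\tilde\nu-\nu}{\chi_k}|,
\end{equation}
and so
\begin{equation}
\label{eq:lip}
\kappa\,|\ip{\tilde\nu}{J_{\tilde\nu}\phi}-\ip{\nu}{J_\nu\phi}|
\le\kappa\,|\ip{\tilde\nu-\nu}{J_\nu\phi}|+c\max_{1\le k\le C}|\ip{\tilde\nu-\nu}{\chi_k}| .
\end{equation}
The right side of \eqref{eq:lip} is at most $(\kappa+c)\norm{\tilde\nu-\nu}$.

Let $T_t=e^{-\kappa t}\tau_t$. The next lemma is a variant of \cite[Lemma~5.1]{VMM} in which the right side is automatically a probability measure.

\begin{lem}
\label{lem:mild}
A continuous path $(\nu_t)$ in $\Prob$ solves the MFE if and only if
\begin{equation}
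\label{eq:mild}
\ip{\nu_t}{\phi}=\ip{\nu_0}{T_t\phi}+\kappa\int_0^t\ip{\nu_s}{J_{\nu_s}T_{t-s}\phi}\,ds,\qquad\phi\in\Cb,\ t\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\phi\in\Cb^1$, so that $\frac{d}{dt}T_t\phi=T_t(\phi'-\kappa\phi)=(T_t\phi)'-\kappa T_t\phi$.

If \eqref{eq:MFE} holds, then $F(r,s)=\ip{\nu_r}{T_{t-s}\phi}$ has partial derivatives $\ip{\nu_r}{L_{\nu_r}T_{t-s}\phi}$ and $\ip{\nu_r}{\kappa T_{t-s}\phi-(T_{t-s}\phi)'}$ on $[0,t]^2$. These are continuous, because the integrands are bounded and continuous in $(r,s,x)$. By \eqref{eq:L}, $\frac{d}{ds}F(s,s)=\kappa\ip{\nu_s}{J_{\nu_s}T_{t-s}\phi}$, and integration gives \eqref{eq:mild} for $\phi\in\Cb^1$. Both sides of \eqref{eq:mild} are integrals of $\phi$ against probability measures, so the identity extends to $\Cb$.

Conversely, differentiate \eqref{eq:mild} in $t$ and apply \eqref{eq:mild} to $\phi'-\kappa\phi$. This gives $\frac{d}{dt}\ip{\nu_t}{\phi}=\ip{\nu_t}{\phi'-\kappa\phi}+\kappa\ip{\nu_t}{J_{\nu_t}\phi}$, which is \eqref{eq:MFE}.
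\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wellposed}]
For two solutions, $\Delta_t=\norm{\nu_t-\tilde\nu_t}$ is bounded and lower semicontinuous. By \eqref{eq:lip} and \eqref{eq:mild},
\[
e^{\kappa t}\Delta_t\le\Delta_0+(\kappa+c)\int_0^te^{\kappa s}\Delta_s\,ds .
\]
Gronwall's inequality gives $\Delta_t\le e^{ct}\Delta_0$, and uniqueness follows.

For existence, note that the right side of \eqref{eq:mild} maps continuous paths in $\Prob$ starting at $\nu_0$ to paths of the same kind. Iterate this map from the constant path. By \eqref{eq:lip} and induction, the iterates satisfy
\[
\norm{\nu_t^{(l+1)}-\nu_t^{(l)}}\le2\big((\kappa+c)t\big)^l/l!\,.
\]
They converge in norm, uniformly on bounded intervals, to a continuous path that satisfies \eqref{eq:mild}.
\end{proof}

Each iterate is weakly continuous in $(t,\nu_0)$. The solution is therefore a measurable function of $\nu_0$, and the limit in Theorem~\ref{thm:limit} is well defined.

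\section{Mean-field limit}
\label{sec:limit}

Let $\phi_s(x)$ be continuous in $(s,x)\in[0,t]\times\cU$, with $|\phi_s|\le1$. By the description of the jump rates in Sections~\ref{sec:model} and~\ref{sec:MFE}, the sum of the jumps of $s\mapsto\ip{\eta_s^N}{\phi_s}$ up to time $u$ equals
\[
\int_0^u\ip{\eta^N_s}{B_{\eta^N_s}\phi_s}\,ds+M_u ,
\]
where $M$, the compensated sum of jumps, is a martingale. The jumps have size at most $2/N$ and total rate at most $N\kappa/2$. Hence $\EX M_t^2\le2\kappa t/N$, and Doob's inequality gives
\begin{equation}
\label{eq:doob}
\EX\sup_{u\le t}|M_u|\le\sqrt{8\kappa t/N}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Suppose first that the initial states are deterministic and that $\eta_0^N\to\nu_0$ weakly. Let $(\nu_t)$ be the solution from $\nu_0$.

\emph{Step 1: fixed times.} For $\phi$ in the unit ball of $\Cb$, put
\[
\varepsilon_t(\phi)=\limsup_{N\to\infty}\EX|\ip{\eta^N_t-\nu_t}{\phi}|\le2 .
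\]
Take $\phi_s=T_{t-s}\phi$ above. Between jumps $(\tau_{t-s}\phi)(X_i(s))$ is constant in $s$, so $\ip{\eta^N_s}{\phi_s}$ has derivative $\kappa\ip{\eta^N_s}{\phi_s}$. Adding the jumps, we get
\[
\ip{\eta^N_t}{\phi}=\ip{\eta^N_0}{T_t\phi}+\kappa\int_0^t\ip{\eta^N_s}{J_{\eta^N_s}T_{t-s}\phi}\,ds+M_t .
\]
Subtract \eqref{eq:mild}, and use \eqref{eq:lip}, \eqref{eq:doob} and the reverse Fatou lemma for bounded integrands:
\[
\varepsilon_t(\phi)\le\int_0^t\Big(\kappa\,\varepsilon_s(J_{\nu_s}T_{t-s}\phi)+c\sum_{k=1}^C\varepsilon_s(\chi_k)\Big)ds .
\]
The test functions on the right are deterministic, do not depend on $N$, and lie in the unit ball of $\Cb$. Induction on $l$ gives $\varepsilon_t(\phi)\le2((\kappa+cC)t)^l/l!$ for all $t$, $\phi$ and $l$. Hence $\varepsilon_t(\phi)=0$.

\emph{Step 2: uniformity in time.} Take $\phi_s=\phi\in\Cb^1$ with $\norm{\phi}\le1$. Then $\eta^N$ satisfies \eqref{eq:MFE} up to the term $M$. By \eqref{eq:lipB} and \eqref{eq:doob},
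\begin{multline*}
\EX\sup_{u\le t}|\ip{\eta_u^N-\nu_u}{\phi}|\le|\ip{\eta_0^N-\nu_0}{\phi}|+\sqrt{8\kappa t/N}\\
+\int_0^t\EX\Big(|\ip{\eta^N_s-\nu_s}{L_{\nu_s}\phi}|+c\sum_{k=1}^C|\ip{\eta^N_s-\nu_s}{\chi_k}|\Big)ds .
\end{multline*}
This tends to zero by Step~1 and bounded convergence. Choose compactly supported $f_1,f_2,\ldots\in\Cb^1$ that form a dense subset of the unit ball of the compactly supported continuous functions. The metric $\rho(\nu,\tilde\nu)=\sum_l2^{-l}|\ip{\nu-\tilde\nu}{f_l}|$ induces the weak topology on $\Prob$, and $\EX\sup_{u\le t}\rho(\eta^N_u,\nu_u)\to0$ for every $t$. In particular $\eta^N$ converges to $(\nu_t)$ in probability in the Skorokhod space.

\emph{Step 3: random initial states.} Let $H$ be bounded and continuous on the Skorokhod space, and let $\nu^\zeta$ be the solution from $\zeta$. Since the servers are identical, the conditional expectation of $H(\eta^N)$ given the initial states has the form $h_N(\eta_0^N)$. Step~2 shows that $h_N(\zeta_N)\to H(\nu^\zeta)$ whenever $N$-point empirical measures $\zeta_N$ converge to $\zeta$. By Skorokhod's representation theorem we may assume that $\eta^N_0\to\Theta$ almost surely. Bounded convergence gives $\EX H(\eta^N)\to\EX H(\nu^\Theta)$.
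\end{proof}

\section{Insensitivity}
\label{sec:insens}

We first fix a rate vector $\alpha$ and solve the linear equation
\begin{equation}
\label{eq:linear}
\ip{\nu}{L_\alpha\phi}=0\qquad\text{for all }\phi\in\Cb^1 .
\end{equation}

\begin{lem}
\label{lem:unique}
At most one $\nu\in\Prob$ satisfies \eqref{eq:linear}.
\end{lem}

\begin{proof}
Define the Markov kernels
\[
S\phi=\int_0^\infty\kappa e^{-\kappa t}\tau_t\phi\,dt,\qquad K\phi=J_\alpha(S\phi).
\]
If $\phi\in\Cb^1$ then $S\phi\in\Cb^1$, and integration by parts in $t$ gives $(S\phi)'=\kappa(S\phi-\phi)$. By \eqref{eq:L},
\begin{equation}
\label{eq:key}
L_\alpha(S\phi)=\kappa\,(K\phi-\phi).
\end{equation}
Every solution of \eqref{eq:linear} therefore satisfies $\nu K=\nu$.

Let $\nu,\tilde\nu$ be two solutions, labelled so that $\nu(\cU_0)\le\tilde\nu(\cU_0)$, and let $m$ be the positive part of $\nu-\tilde\nu$. As $\cU_0$ is a single point, $m(\cU_0)=0$. From $\nu-\tilde\nu=(\nu-\tilde\nu)K\le mK$ we get $m\le mK$. These two measures have the same total mass, so $m=mK$.

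For $1\le n\le C$, let $b_n(x)=\sum_j\beta(x_j)$ on $\cU_n$ and $b_n=0$ elsewhere. Then $KI_{n-1}=J_\alpha I_{n-1}\ge b_n/\kappa$, and $Kb_n\ge\frac12Sb_n$ by \eqref{eq:lazy}. Hence
\[
m(\cU_{n-1})=\ip{m}{K^2I_{n-1}}\ge\frac1{2\kappa}\int_{\cU_n}Sb_n\,dm .
\]
By \eqref{eq:halfline} and the continuity of $\beta$, we have $Sb_n>0$ everywhere on $\cU_n$. So $m(\cU_{n-1})=0$ forces $m(\cU_n)=0$, and by induction $m=0$. Thus $\nu\le\tilde\nu$, and the two probability measures are equal.
\end{proof}

\begin{lem}
\label{lem:product}
If a probability vector $(p_0,\ldots,p_C)$ satisfies
\begin{equation}
\label{eq:balance}
\alpha_np_n=(n+1)\mu\,p_{n+1},\qquad0\le n<C,
\end{equation}
then $\sum_np_n\sigma_n$ satisfies \eqref{eq:linear}.
\end{lem}

\begin{proof}
Let $a$ be a constant, and let $f$ be a bounded function on $[0,\infty)$ with a bounded continuous derivative. Since $\Gb'=-\beta\Gb$,
\begin{equation}
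\label{eq:parts}
\int_0^\infty\big(f'+\beta\,(a-f)\big)\,\mu\Gb\,du=\mu\int_0^\infty\big((f-a)\Gb\big)'\,du=-\mu\big(f(0)-a\big).
\end{equation}
Given $\phi\in\Cb^1$, put
\[
D_n=\frac1{n+1}\sum_{j=1}^{n+1}\int\big(\phi(x^{+j})-\phi(x)\big)\,\sigma_n(dx),\qquad0\le n<C .
\]
For $n<C$, the arrival term of $L_\alpha\phi$ has integral $\alpha_nD_n$ against $\sigma_n$. For $n\ge1$, apply \eqref{eq:parts} to $\phi$ as a function of $x_j$, with $a=\phi(x^{-j})$. Integrating over the other coordinates and summing over $j$ shows that $\phi'$ and the departure term together have integral $-n\mu D_{n-1}$ against $\sigma_n$. Therefore
\[
\sum_{n=0}^Cp_n\ip{\sigma_n}{L_\alpha\phi}=\sum_{n=0}^{C-1}\big(\alpha_np_n-(n+1)\mu\,p_{n+1}\big)D_n=0 .\qedhere
\]
\end{proof}

What remains of the nonlinearity is an equation in one real unknown.

\begin{lem}
\label{lem:shoot}
Exactly one probability vector satisfies \eqref{eq:exp}.
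\end{lem}

\begin{proof}
Add the equations \eqref{eq:exp} with indices $n,\ldots,C-1$, and use $r_{C+1}=0$. This gives the equivalent system
\begin{equation}
\label{eq:summed}
r_n^d=r_C^d+\frac{\mu}{\lambda}\Big(n\,r_{n+1}+\sum_{k=n+1}^Cr_k\Big),\qquad0\le n<C .
\end{equation}
Given $r_C=z\ge0$, it determines nonnegative numbers $r_{C-1}(z),\ldots,r_0(z)$ one after another. All coefficients are nonnegative, so each $r_n(z)$ is continuous and strictly increasing, with $r_n(0)=0$ and $r_n(z)\ge z$. Hence $r_0(z)=1$ for exactly one $z$, which proves uniqueness.

For this $z$ we have $r_C\ge r_{C+1}$, and by \eqref{eq:exp} the inequality $r_{n+1}\ge r_{n+2}$ implies $r_n\ge r_{n+1}$. So $p_n=r_n-r_{n+1}$ is a probability vector, which proves existence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every rate vector $\alpha$, the recursion \eqref{eq:balance} has a solution that is a probability vector. By Lemmas~\ref{lem:unique} and~\ref{lem:product}, the corresponding measure $\sum_np_n\sigma_n$ is the one and only solution of \eqref{eq:linear} in $\Prob$.

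Now let $\nu\in\Prob$ and take $\alpha=\Lambda(\nu)$. We conclude that $\nu$ is a fixed-point if and only if $\nu=\sum_np_n\sigma_n$ for a probability vector $p$ with
\[
\Lambda_n(\nu)\,p_n=(n+1)\mu\,p_{n+1},\qquad0\le n<C .
\]
For a measure of this form $p_n=\nu(\cU_n)$, so by \eqref{eq:flux} these equations are exactly \eqref{eq:exp}. By Lemma~\ref{lem:shoot} they have a single solution, the fixed-point $\pi^{(exp)}$ of the exponential mean-field. The distribution $G$ enters \eqref{eq:exp} only through $\mu$.
\end{proof}

\begin{rem}
\label{rem:pde}
In \cite{VMM} the theorem is stated for the distribution functions $P_t$ of a solution that is absolutely continuous on each $\cU_n$, $n\ge1$. Such a $P_t$ is constant exactly when $\nu_t$ is, so Theorem~\ref{thm:main} applies.

One may instead define a fixed-point by setting the time derivative to zero in the differential equations of \cite[Lemma~5.2]{VMM}. The answer is the same. For $y\in\cU_n$, let $\mathbf{1}_y$ be the indicator of $\{x\in\cU_n:x_j\le y_j\text{ for all }j\}$. For an absolutely continuous $\nu$, let $P(y)=\ip{\nu}{\mathbf{1}_y}$. In our notation those equations become
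\begin{equation}
\label{eq:pde}
P'(y)=\ip{\nu}{B_\nu\mathbf{1}_y},\qquad y\in\cU .
\end{equation}
On $\cU_0$ this says $\ip{\nu}{L_\nu I_0}=0$. For $n\ge1$, let $\phi$ be smooth with compact support in $\cU_n=[0,\infty)^n$, and put $w=(-1)^n\partial_1\cdots\partial_n\phi$. Then $\phi=\int w(y)\mathbf{1}_y\,dy$ and $\phi'=\int w'(y)\mathbf{1}_y\,dy$. The function $P$ is absolutely continuous in each $y_j$ and vanishes at $y_j=0$. Fubini's theorem and integration by parts give
\[
\ip{\nu}{L_\nu\phi}=\int_{\cU_n}w(y)\big(\ip{\nu}{B_\nu\mathbf{1}_y}-P'(y)\big)\,dy .
\]
Every element of $\Cb^1$ is, together with its first derivatives, a bounded pointwise limit of linear combinations of $I_0$ and such functions $\phi$. So \eqref{eq:pde} implies that $\nu$ is a fixed-point in the sense of Definition~\ref{def:MFE}, and hence that $\nu=\pi$. Conversely, $w$ can be any smooth compactly supported function, and both sides of \eqref{eq:pde} are continuous when $\nu=\pi$. So $\pi$ satisfies \eqref{eq:pde}.
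\end{rem}

\section{Concluding Remarks}
\label{sec:concl}

The routing policy plays no part in Lemmas~\ref{lem:unique} and~\ref{lem:product}, and the bound $\lambda d$ on the rates can be replaced there by any constant. Under Assumption~\ref{ass}, the same reduction to finitely many balance equations therefore holds whenever the mean-field arrival rate at a server is a bounded function of its occupancy and of the occupancy distribution. The proof of Lemma~\ref{lem:shoot} also shows that $\pi^{(exp)}$ can be computed by bisection on $z\in[0,1]$.

We have not treated the heterogeneous model, for which results are stated without proof in \cite{VMM}. Nor have we proved the conjecture made there that every solution of the MFE converges to $\pi$, which would identify $\pi$ with the limit of the stationary distributions of the finite systems.

\begin{thebibliography}{99}

\bibitem{AgaR}
{\sc Agarwal, P. and Ramanan, K.} (2020). Invariant states of hydrodynamic limits of randomized load balancing networks. arXiv:2008.08510.

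\bibitem{AghR}
{\sc Aghajani, R. and Ramanan, K.} (2017). The hydrodynamic limit of a randomized load balancing network. arXiv:1707.02005.

\bibitem{BLMZ}
{\sc Bena\"{\i}m, M., Le Borgne, S., Malrieu, F. and Zitt, P.-A.} (2015). Qualitative properties of certain piecewise deterministic Markov processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 51,} 1040--1075.

\bibitem{BLP}
{\sc Bramson, M., Lu, Y. and Prabhakar, B.} (2010). Randomized load balancing with general service time distributions. In {\em Proc. ACM SIGMETRICS}, pp.~275--286.

\bibitem{Bru}
{\sc Brumelle, S.~L.} (1978). A generalization of Erlang's loss system to state dependent arrival and service rates. {\em Math. Oper. Res.} {\bf 3,} 10--16.

\bibitem{Cos}
{\sc Costa, O.~L.~V.} (1990). Stationary distributions for piecewise-deterministic Markov processes. {\em J. Appl. Probab.} {\bf 27,} 60--73.

\bibitem{CJPB}
{\sc Cuesta, D., Jonckheere, M., Prabhu, B. and Brun, O.} (2026). Retrials in loss systems: mean-field analysis, Erlang bounds, and power-of-$d$ comparison. arXiv:2611.06267.

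\bibitem{DMPS}
{\sc Douc, R., Moulines, E., Priouret, P. and Soulier, P.} (2018). {\em Markov Chains}. Springer.

\bibitem{EK}
{\sc Ethier, S.~N. and Kurtz, T.~G.} (1986). {\em Markov Processes: Characterization and Convergence}. Wiley.

\bibitem{FJL}
{\sc Fittipaldi, M.~C., Jonckheere, M. and L\'opez, S.~I.} (2018). Convergence properties of many parallel servers under power-of-$D$ load balancing. arXiv:1809.05373.

\bibitem{GM}
{\sc Graham, C. and M\'el\'eard, S.} (1993). Propagation of chaos for a fully connected loss network with alternate routing. {\em Stochastic Process. Appl.} {\bf 44,} 159--180.

\bibitem{Jen}
{\sc Jensen, A.} (1953). Markoff chains as an aid in the study of Markoff processes. {\em Skand. Aktuarietidskr.} {\bf 36,} 87--91.

\bibitem{Kur}
{\sc Kurtz, T.~G.} (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. {\em J. Appl. Probab.} {\bf 7,} 49--58.

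\bibitem{Mit}
{\sc Mitzenmacher, M.} (1996). The power of two choices in randomized load balancing. PhD thesis, University of California, Berkeley.

\bibitem{MMG}
{\sc Mukhopadhyay, A., Mazumdar, R.~R. and Guillemin, F.} (2015). The power of randomized routing in heterogeneous loss systems. In {\em Proc. 27th International Teletraffic Congress}, pp.~125--133.

\bibitem{Sev}
{\sc Sevastyanov, B.~A.} (1957). An ergodic theorem for Markov processes and its application to telephone systems with refusals. {\em Theory Probab. Appl.} {\bf 2,} 104--112.

\bibitem{VMM}
{\sc Vasantam, T., Mukhopadhyay, A. and Mazumdar, R.~R.} (2017). Insensitivity of the mean-field limit of loss systems under power-of-$d$ routing. arXiv:1708.09328.

\bibitem{VMM2}
{\sc Vasantam, T., Mukhopadhyay, A. and Mazumdar, R.~R.} (2019). Insensitivity of the mean field limit of loss systems under SQ($d$) routeing. {\em Adv. Appl. Probab.} {\bf 51}(4). doi:10.1017/apr.2019.41.

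\bibitem{VDK}
{\sc Vvedenskaya, N.~D., Dobrushin, R.~L. and Karpelevich, F.~I.} (1996). Queueing system with selection of the shortest of two queues: an asymptotic approach. {\em Problems Inform. Transmission} {\bf 32,} 20--34.

\bibitem{Xie}
{\sc Xie, Q., Dong, X., Lu, Y. and Srikant, R.} (2015). Power of $d$ choices for large-scale bin packing: a loss model. In {\em Proc. ACM SIGMETRICS}, pp.~321--334.

\bibitem{Zac}
{\sc Zachary, S.} (2007). A note on insensitivity in stochastic networks. {\em J. Appl. Probab.} {\bf 44,} 238--248. arXiv:math/0611526.

\end{thebibliography}

\end{document}
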